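\documentclass[12pt,twoside]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{\quad Theorem}[section]
\newtheorem{corollary}[theorem]{\quad Corollary}
\newtheorem{lemma}[theorem]{\quad Lemma}
\newtheorem{proposition}[theorem]{\quad Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\quad Definition}
\newtheorem{example}[theorem]{\quad Example}
\newtheorem{remark}[theorem]{\quad Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\date{}

\begin{document}

\centerline{\Large{\bf Stochastic Optimal Control in the Sense of Caputo}}

\centerline{}

\centerline{\Large{\bf and a Martingale Noether's Theorem}}

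\centerline{}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove a Noether theorem for Caputo optimal control problems of
order $0<\alpha\le1$, perturbed by a Brownian noise integrated to
order $1/2<\beta\le1$. The data are of class $C^1$, with Lipschitz
dynamics and costs of quadratic growth. The control set is any Borel
set, and the noise may be controlled, degenerate or absent. Along
every optimal process, each variational symmetry, with or without a
change of time, gives an explicit martingale. No regularity of the
control or of the value function is assumed. The main step is an
energy law with a memory term. The conclusion can fail along
non-optimal Pontryagin extremals. It holds along all of them for a
class of problems with nondegenerate additive noise and a Hamiltonian
that is strongly convex in the control.
\end{abstract}


\section{Introduction}

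Noether's theorem \cite{Noether} turns the symmetries of a variational
problem into first integrals. In optimal control, a symmetry that moves
time by $\tau$ and the state by $\xi$ makes $\Ham\tau-p\cdot\xi$
constant, where $\Ham$ is the Hamiltonian and $p$ the adjoint variable
\cite{Torres}. Under noise, the role of first integrals is played by
martingales. This point of view is due to Thieullen and Zambrini
\cite{TZ}; see also \cite{CL,HZ}. For controlled diffusions, De Vecchi,
Mastrogiacomo, Turra and Ugolini \cite{DMTU} obtain local martingales
from the contact symmetries of the Hamilton-Jacobi-Bellman equation,
given a regular solution of that equation. In all these works the state
is a semimartingale.

For deterministic control systems with a Caputo derivative, Frederico
and Torres \cite{FT} associate with a symmetry the expression
\begin{equation}
\label{eq:FT}
\left[\Ham-(1-\alpha)\,p\cdot{}_0^CD_t^\alpha q\right]\tau-p\cdot\xi .
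\end{equation}
Their notion of conservation is defined by a fractional bilinear
operator and does not imply constancy. A companion theorem, based on
the same reparametrization of time, was refuted by Ferreira and
Malinowska \cite{FM}. Cresson and Szafra\'nska \cite{CS} analysed the
method and recovered the law of Atanackovi\'c, Konjik, Pilipovi\'c and
Simi\'c \cite{AKPS}. That law is a true constant of motion in the
calculus of variations, but it contains $\dot q$ and a fractional
derivative of $\dot q$. Other explicit laws use infinite series
\cite{BCG} or double integrals that couple past and future \cite{Luk}.
All of them are deterministic. Maximum principles are available both for
Caputo systems \cite{BB} and for stochastic Volterra equations with
singular kernels \cite{Ham}. We know of no Noether theorem that allows
fractional memory and noise together.

Here we prove such a theorem for the problem of \cite{FT} with noise
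added, under the growth conditions \eqref{eq:growth}. The state is then
in general neither differentiable, nor Markov, nor a semimartingale. We
replace \eqref{eq:FT} by a quantity that is a martingale along every
optimal process, and hence a constant in the deterministic problem. For
autonomous problems it is the energy
\[
\Ham-\tfrac12Z\cdot\sigma
+\E\Big[\int_{(t,T]}\partial_s\Theta_t(s)\cdot\mu(ds)\,\Big|\,\F_t\Big].
\]
Here $\sigma$ is the noise coefficient, $Z$ is its adjoint variable,
$\Theta_t(s)$ is the part of the future state $q_s$ produced before time
$t$, and $\mu$ is the source term of the adjoint equation.

The proof varies the clock and rotates the Brownian motion. Both
transformations are familiar from the symmetry theory of stochastic
differential equations \cite{DMU}. The closest earlier argument is that
of Backhoff-Veraguas and Beiglb\"ock \cite[Lemma~4.1]{BVB}. They use
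adapted time changes in martingale transport to show that an energy,
assumed to be a continuous semimartingale, is a martingale. With memory
there is a further difficulty: an adapted time change makes the singular
kernel anticipate the noise. We handle this with a pathwise formula of
Marchaud type (cf.\ \cite{SKM}). The curve $\Theta_t$ is the one used by
Viens and Zhang \cite{VZ}, and our adjoint equation is a weak form of
the backward Volterra equation of Yong \cite{Yong}.


\section{Fractional Integrals and Random Clocks}

Fix $T>0$, $0<\alpha\le1$, $1/2<\beta\le1$ and an integer $d\ge0$, and
put $k_\nu(t)=t^{\nu-1}/\Gamma(\nu)$. A \emph{basis} is a complete
probability space with a filtration $(\F_t)_{t\le T}$ satisfying the
usual conditions and a $d$-dimensional $(\F_t)$-Brownian motion $W$. We
write $\E_t$ for a progressive version of $\E[\,\cdot\mid\F_t]$, and
``a.e.'' refers to $dt\otimes\Pp$. The dot is the Euclidean product of
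vectors or of matrices. Constants $C$ may change from line to line.

Choose $0<\kappa<\min\{\alpha,2\beta-1\}$ and let
$\rho(t)=(T-t)^{\kappa-1}$. We denote by
$\LL_+\subset\LL\subset\LL_-$ the Hilbert spaces of progressive $h$ with
$\E\int_0^Tw|h|^2dt<\infty$, for the weights $w=\rho$, $1$ and $1/\rho$
respectively. Thus $\LL_-$ is the dual of $\LL_+$. An element $y$ of
$\XX=\LL_+\times L^2(\F_T)$ is an element of $\LL_+$ together with a
terminal value $y_T$.

\begin{definition}[Fractional integral of a drift and a noise]
Let $h=(\eta,\zeta)\in\LL$ take values in $\R^n\times\R^{n\times d}$.
Its \emph{primitives} are $\int_0^\cdot\eta\,dt$ and
$\int_0^\cdot\zeta\,dW$. The sign $\sum$ without an index denotes the
sum over the two pairs $(\nu,Y)=(\alpha,\int_0^\cdot\eta\,dt)$ and
$(\beta,\int_0^\cdot\zeta\,dW)$. We set
\begin{equation}
\label{eq:K}
(Kh)_t=\sum\int_0^tk_\nu(t-r)\,dY_r .
\end{equation}
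\end{definition}

\begin{remark}
The relation $q=x+K(\eta,0)$ is the integral form of
${}_0^CD_t^\alpha q=\eta$, $q_0=x$. If $\alpha=\beta$, then
$q=x+K(\eta,\zeta)$ is the usual meaning of
${}_0^CD_t^\alpha q=\eta+\zeta\dot W$.
\end{remark}

\begin{definition}[Fractional integral along a clock]
A \emph{clock} is $\gamma_t=\int_0^t\dot\gamma_r\,dr$, with $\dot\gamma$
progressive and $1/2\le\dot\gamma\le2$. We define
\begin{align}
[h]_t&=\sum\Big(t^{\nu-1}|Y_t|+\int_0^t(t-r)^{\nu-2}|Y_t-Y_r|\,dr\Big),
\notag\\
(K^\gamma h)_t&=\sum\Big(k_\nu(\gamma_t)Y_t
+\int_0^tk_\nu'(\gamma_t-\gamma_r)(Y_r-Y_t)\dot\gamma_r\,dr\Big),
\label{eq:Kgamma}
\end{align}
with $(K^\gamma h)_t=0$ where $[h]_t=\infty$. Both are progressive, and
$|K^\gamma h|\le C[h]$ with $C$ independent of $\gamma$.
\end{definition}

\begin{lemma}
\label{lem:K}
For $h\in\LL$ and $0<t\le T$,
\begin{equation}
\label{eq:basic}
\E[h]_t^2\le C\int_0^t(t-r)^{\kappa-1}\E|h_r|^2dr .
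\end{equation}
If the right side is finite, then $(K^{\rm id}h)_t=(Kh)_t$ almost
surely. Moreover, $\|[h]\|_{\XX}\le C\|h\|_{\LL_+}$. If the weights are
multiplied by $e^{-jt}$, $j\ge1$, then the norms of $K^\gamma$ on $\LL$
and on $\LL_+$ are at most $Cj^{-\kappa/4}$, uniformly in $\gamma$.
\end{lemma}

\begin{proof}
Since $\kappa<\alpha\le 1$, Fubini's theorem bounds the drift part of
$[h]_t$ by $C\int_0^t(t-r)^{\kappa-1}|\eta_r|\,dr$, and we apply the
Cauchy-Schwarz inequality. Now let $Y=\int\zeta\,dW$. The term
$t^{\beta-1}|Y_t|$ is handled by It\^o's isometry and
$t^{2\beta-2}\le C(t-r)^{\kappa-1}$. Since $2\beta-2-\kappa>-1$, the
Cauchy-Schwarz inequality gives
\begin{align*}
\E\Big(\int_0^t(t-r)^{\beta-2}|Y_t-Y_r|\,dr\Big)^2
&\le C\int_0^t(t-r)^{\kappa-2}\int_r^t\E|\zeta_s|^2ds\,dr\\
&\le C\int_0^t(t-s)^{\kappa-1}\E|\zeta_s|^2ds .
\end{align*}
This proves \eqref{eq:basic}. Integration by parts gives
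\begin{multline*}
\int_0^{t-\delta}k_\nu(t-r)\,dY_r=k_\nu(\delta)(Y_{t-\delta}-Y_t)\\
+k_\nu(t)Y_t+\int_0^{t-\delta}k_\nu'(t-r)(Y_r-Y_t)\,dr .
\end{multline*}
The second moment of the first term on the right is at most
$C\int_{t-\delta}^t(t-r)^{\kappa-1}\E|h_r|^2dr$. Letting
$\delta\downarrow0$, we get $(Kh)_t=(K^{\rm id}h)_t$.

Finally, the inequality $e^{-z}\le z^{-\kappa/2}$ and the beta integral
give
\[
\int_r^Tw(t)e^{-j(t-r)}(t-r)^{\kappa-1}dt\le Cj^{-\kappa/2}w(r),
\qquad w\in\{1,\rho\}.
\]
The remaining assertions follow by integrating \eqref{eq:basic} against
$w(t)e^{-jt}$, and by using \eqref{eq:basic} at $t=T$.
\end{proof}

For $t<T$ we always use the version $K^{\rm id}h$ of $Kh$. All
contraction arguments below use the equivalent norms with $j$ large. For
$t<s\le T$, put
\[
\Lambda^h_t(s)=\sum\int_0^tk_\nu'(s-r)\,dY_r .
\]
The integrand is smooth, so we may define this integral pathwise by
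parts:
\begin{multline}
\label{eq:Lambda}
\Lambda^h_t(s)=\sum\Big(k_\nu'(s-t)(Y_t-Y_s)+k_\nu'(s)Y_s\\
+\int_0^tk_\nu''(s-r)(Y_r-Y_s)\,dr\Big).
\end{multline}

\begin{lemma}[variation of the clock]
\label{lem:clock}
The following estimates hold wherever $[h]_s<\infty$. For any clocks
$\gamma$ and $\tilde\gamma$,
\[
\int_0^s|\Lambda_t^h(s)|\,dt\le C[h]_s,\qquad
|(K^\gamma h-K^{\tilde\gamma}h)_s|
\le C\sup|\dot\gamma-\dot{\tilde\gamma}|\,[h]_s .
\]
If $\dot\gamma=1+\theta$ with $|\theta|\le\delta\le1/2$, then
\[
\Big|(K^\gamma h-K^{\rm id}h)_s-\int_0^s\theta_t\Lambda_t^h(s)\,dt\Big|
\le C\delta^2[h]_s .
\]
\end{lemma}

\begin{proof}
The first estimate follows from \eqref{eq:Lambda} and Fubini's theorem,
because $(s-r)|k_\nu''(s-r)|\le C(s-r)^{\nu-2}$. Next,
$\gamma_s-\gamma_r$ equals $s-r$ times an average of $\dot\gamma$, and
the kernels are homogeneous. The mean value theorem therefore gives the
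second estimate. With $\tau_t=\int_0^t\theta\,dr$, Taylor's formula
shows in the same way that $(K^\gamma h-K^{\rm id}h)_s$ differs by at
most $C\delta^2[h]_s$ from
\[
\sum\Big(k_\nu'(s)\tau_sY_s+\int_0^s\big[k_\nu''(s-r)(\tau_s-\tau_r)
+k_\nu'(s-r)\theta_r\big](Y_r-Y_s)\,dr\Big).
\]
By Fubini's theorem, this is the integral of \eqref{eq:Lambda} against
$\theta_t\,dt$ over $(0,s)$.
\end{proof}


\section{Main Results}

The central statements are an energy law (Theorem~\ref{thm:energy}) and
the Noether theorem that follows from it (Theorem~\ref{thm:noether}).
Corollary~\ref{cor:point} gives the conserved quantity in closed form
for point symmetries, and Proposition~\ref{prop:all} treats extremals
that are not assumed to be optimal.

We study the problem
\begin{gather}
\label{P}
I=\E\Big[g_0(q_T)+\int_0^TL(t,q_t,u_t)\,dt\Big]\longrightarrow\min,
\tag{$P$}\\
q=x+Kf(\cdot,q,u),\qquad u_t\in U,\qquad
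\E g_i(q_T)=0\quad(1\le i\le\ell),\notag
\end{gather}
where $f=(\varphi,\sigma)$ takes values in $\R^n\times\R^{n\times d}$,
$x\in\R^n$, $\ell\ge0$, and $U\subset\R^m$ is a nonempty Borel set. The
functions $g_i$ are of class $C^1$. So are $L$ and $f$, for
$t\in[0,T]$, $q\in\R^n$ and $u$ in an open set containing $U$. As in
\cite{FT}, $\partial_1,\partial_2,\partial_3$ are the derivatives in
$t,q,u$. We assume throughout that, for $u\in U$,
\begin{equation}
\label{eq:growth}
\begin{gathered}
|\partial_2f|+|\partial_3f|\le C,\qquad|\nabla g_i|\le C(1+|q|),\\
|f|+|\partial_1f|+|\partial_2L|+|\partial_3L|\le C(1+|q|+|u|),\\
|L|+|\partial_1L|\le C(1+|q|+|u|)^2 .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:K} and the contraction principle, each $U$-valued
$u\in\LL$ determines a unique state $q\in\LL$. Functions written without
arguments are evaluated along $(t,q_t,u_t)$.

\begin{definition}[Process]
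A \emph{process} consists of a basis, a $U$-valued control $u\in\LL$ and
its state $q$, such that
\begin{equation}
\label{eq:terminal}
\E\Big(\int_0^Tk_\alpha(T-t)|\varphi|\,dt\Big)^2
+\E\int_0^Tk_\beta(T-t)^2|\sigma|^2dt<\infty .
\end{equation}
It is \emph{strong} if $(\F_t)$ is the augmented filtration of $W$, and
\emph{admissible} if it satisfies the terminal constraints. An
admissible process is \emph{optimal} if it minimizes $I$ among all
admissible processes, or if it is strong and minimizes $I$ among the
strong admissible ones.
\end{definition}

\begin{remark}
Condition \eqref{eq:terminal} ensures that \eqref{eq:K} defines
$q_T\in L^2$. It holds whenever $f\in\LL_+$, in particular for bounded
controls. A strong control is a nonanticipative functional of $W$, so
the second notion of optimality is the usual one on a fixed Brownian
basis. For $d=0$ strong processes are deterministic, and \eqref{P} is
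the problem of \cite{FT} with $q_0=x$ and terminal data $g_i$.
\end{remark}

Given a process and $\lambda=(\lambda_0,\dots,\lambda_\ell)$, put
\begin{gather*}
\Ham=\lambda_0L+p\cdot\varphi+Z\cdot\sigma,\qquad
G=\sum_{i=0}^\ell\lambda_i\nabla g_i(q_T),\\
\mu(ds)=\partial_2\Ham\,ds+G\,\delta_T(ds),\qquad
\langle y,\mu\rangle=\E\int_{(0,T]}y_s\cdot\mu(ds)\quad(y\in\XX).
\end{gather*}
The \emph{adjoint pair} is the solution $(p,Z)\in\LL_-$ of
\begin{equation}
\label{eq:adjoint}
\E\int_0^T(p\cdot\eta+Z\cdot\zeta)\,dt=\langle K(\eta,\zeta),\mu\rangle
\qquad\text{for all }(\eta,\zeta)\in\LL_+ .
\end{equation}
It exists and is unique. Indeed, for a given pair $(p,Z)$ the right side
is a bounded functional on $\LL_+$, and so defines a new pair in
$\LL_-$. By Lemma~\ref{lem:K} and the bound on $\partial_2f$, this map
is a contraction for the dual norm. Taking $\zeta=0$ gives
\begin{equation}
\label{eq:p}
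p_t=\E_t\int_{(t,T]}k_\alpha(s-t)\,\mu(ds).
\end{equation}

\begin{remark}
In the deterministic case \eqref{eq:p} is the equation
${}_tD_T^\alpha p=\partial_2\Ham$ of \cite{FT}, with the transversality
condition ${}_tD_T^{\alpha-1}p|_{t=T}=G$.
\end{remark}

A $C^1$ vector field $V$ on $\R^m$ with bounded derivative is called
\emph{inward} if its flow $e^{sV}$ maps $U$ into $U$ for $s\ge0$. A
vector is \emph{tangent to $U$ at $u$} if it is a linear combination of
values $V(u)$ with both $V$ and $-V$ inward.

\begin{definition}[Pontryagin extremal]
An admissible process with a multiplier $\lambda\ne0$, $\lambda_0\ge0$,
is a \emph{Pontryagin extremal} if, a.e.,
\begin{equation}
\label{eq:stat}
\partial_3\Ham\cdot V(u)\ge0\qquad\text{for every inward }V .
\end{equation}
\end{definition}

\begin{remark}
\label{rem:U}
If $U$ is open, all vectors are tangent and \eqref{eq:stat} is the
stationary condition $\partial_3\Ham=0$ of \cite{FT}. If $U$ is convex,
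the fields $V(u)=v-u$ with $v\in U$ are inward, and \eqref{eq:stat} is
equivalent to $\partial_3\Ham\cdot(v-u)\ge0$ for all $v\in U$.
\end{remark}

\begin{definition}[Conservation law]
A progressive quantity is a \emph{conservation law} along a process if
it agrees a.e.\ with a c\`adl\`ag martingale on $[0,T)$. For a trivial
filtration this means that it is constant a.e.
\end{definition}

\begin{definition}[Energy]
Let $Y$ run over the primitives of $f$. For $t<s\le T$, put
\[
\Theta_t(s)=x+\sum\int_0^tk_\nu(s-r)\,dY_r,\qquad
\Lambda_t(s)=\partial_s\Theta_t(s)=\Lambda^f_t(s).
\]
The \emph{energy} is
\begin{equation}
\label{eq:energy}
\En_t=\Ham-\tfrac12Z\cdot\sigma+\mathcal M_t,\qquad
\mathcal M_t=\E_t\int_{(t,T]}\Lambda_t(s)\cdot\mu(ds).
\end{equation}
\end{definition}

To see that this is well defined, let $T'<T$ and
$f'=f\one_{[0,T']}\in\LL_+$. Then $\Lambda_t=\Lambda_t^{f'}$ for
$t\le T'$. Lemmas~\ref{lem:K} and~\ref{lem:clock} give
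\[
\E\int_0^{T'}\!\int_{(t,T]}|\Lambda_t(s)|\,|\mu|(ds)\,dt
\le C\langle[f'],|\mu|\rangle<\infty .
\]
Hence $\En$ is $dt\otimes\Pp$-integrable up to time $T'$, and so is
$\partial_1\Ham$. Write
$(R\theta)_s=\int_0^s\theta_t\Lambda_t(s)\,dt$. If $\theta$ is bounded,
progressive and zero after $T'$, then $R\theta\in\XX$, and Fubini's
theorem gives
\begin{equation}
\label{eq:R}
\langle R\theta,\mu\rangle=\E\int_0^T\theta\,\mathcal M\,dt .
\end{equation}

\begin{theorem}[energy law]
\label{thm:energy}
Assume \eqref{eq:growth}. Every optimal process of \eqref{P} has a
multiplier $\lambda$ for which it is a Pontryagin extremal and
\begin{itemize}
\item[(i)] $\En_t-\int_0^t\partial_1\Ham\,dr$ is a conservation law;
\item[(ii)] the matrix $\sigma^\top Z$ is symmetric a.e.
\end{itemize}
If $\ell=0$, one can take $\lambda_0=1$.
\end{theorem}

The proof uses the following variations of a given process. Fix $T'<T$.
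For $1\le i\le N$, let $\theta^i$ be scalar and let $B^i$ be a
skew-symmetric $d\times d$ matrix. We assume that both are bounded,
progressive and zero after $T'$, and that $\int_0^{T'}\theta^idt=0$. For
small $\eps\in[0,\infty)^N$, let $u^\eps$ be progressive, $U$-valued and
pointwise $C^1$ in $\eps$, with
\[
u^0=u,\qquad|\partial_\eps u^\eps|\le C(1+|u|)\one_{[0,T']} .
\]
Put $v^i=\partial_{\eps_i}u^\eps|_{\eps=0}$,
$\tau^i_t=\int_0^t\theta^idr$, and
\[
\gamma_t=t+\sum_i\eps_i\tau^i_t,\qquad S=\gamma^{-1},\qquad
O=\exp\Big(\sum_i\eps_iB^i\Big).
\]
Then $\gamma$ is a clock with $\gamma_t=t$ for $t\ge T'$, and each $S_s$
is a stopping time. Define
\begin{equation}
\label{eq:newbasis}
\bar\F_s=\F_{S_s},\qquad
\bar W_s=\int_0^{S_s}\sqrt{\dot\gamma}\,O\,dW,\qquad
\bar u_s=u^\eps_{S_s}.
\end{equation}
By \emph{simple} we mean a finite sum of terms $a\one_{(t_1,t_2]}$, with
$t_1,t_2$ deterministic and $a$ bounded and $\F_{t_1}$-measurable.

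\begin{lemma}[first variation]
\label{lem:variation}
For small $\eps$, \eqref{eq:newbasis} defines a process. It is strong if
the given process is strong and all $\theta^i,B^i$ are simple. The vector
$\Phi(\eps)=(I,\E g_1,\dots,\E g_\ell)$ of this process is continuous in
$\eps$ and differentiable at $0$. For every $\lambda\in\R^{1+\ell}$,
\begin{multline}
\label{eq:variation}
\lambda\cdot\partial_{\eps_i}\Phi(0)
=\E\int_0^{T'}\Big[\Big(\En_t-\int_0^t\partial_1\Ham\,dr\Big)\theta^i\\
+(\sigma^\top Z)\cdot B^i+\partial_3\Ham\cdot v^i\Big]dt .
\end{multline}
\end{lemma}

\begin{proof}
\emph{Step 1: the varied state in the original time.}
Let $f'=f\one_{[0,T']}$ and $f''=f-f'$, both along the given process.
For $y\in\LL_+$ put
\[
F(\eps,y)=\Big(\dot\gamma\,\varphi(\gamma,q+y,u^\eps),\
\sqrt{\dot\gamma}\,\sigma(\gamma,q+y,u^\eps)\,O\Big)-f''.
\]
Then $F(0,0)=f'$, and \eqref{eq:growth} gives
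\begin{multline}
\label{eq:Flip}
|F(\eps,y)-F(\tilde\eps,\tilde y)|\le C|y-\tilde y|\\
+C|\eps-\tilde\eps|\,(1+|q|+|u|+|y|)\one_{[0,T']}.
\end{multline}
In particular $F(\eps,y)\in\LL_+$. By Lemma~\ref{lem:K}, the right side
of
\begin{equation}
\label{eq:fixed}
y=K^\gamma F(\eps,y)-Kf'
\end{equation}
is a contraction of $\LL_+$, uniformly in $\eps$. Let $y^\eps$ be its
fixed point, with terminal value given by the same formula. We have
$y^0=0$. By \eqref{eq:Flip} and Lemma~\ref{lem:clock}, the map
$\eps\mapsto y^\eps\in\XX$ is Lipschitz.

\emph{Step 2: the varied process.}
By L\'evy's theorem, $\bar W$ is a Brownian motion for $(\bar\F_s)$. Put
$\bar q_s=(q+y^\eps)_{S_s}$ and $\bar f_s=f(s,\bar q_s,\bar u_s)$. A
continuous time change preserves progressive measurability and commutes
with stochastic integration \cite[Ch.~V, \S1]{RY}. Ours is bi-Lipschitz,
so it also preserves square integrability and $dt\otimes\Pp$-null sets.
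After $T'$, the two bases have the same filtration and the same Brownian
increments.

It follows that $\bar f-f''$ belongs to the space $\LL_+$ of the new
basis, and that its primitives are those of $F(\eps,y^\eps)$ composed
with $S$. Let $\bar K$ be the operator \eqref{eq:K} of the new basis.
Apply Lemma~\ref{lem:K} there, and substitute $\gamma_r$ for the
integration variable in the pathwise formula. We obtain, a.e.\ and at
$t=T$,
\[
\big(\bar K(\bar f-f'')\big)_{\gamma_t}
=\big(K^\gamma F(\eps,y^\eps)\big)_t=y^\eps_t+(Kf')_t .
\]
Also $\bar Kf''=Kf''$, and both vanish up to $T'$. Therefore
$\bar q=x+\bar K\bar f$. Condition \eqref{eq:terminal} holds for
$\bar f$ because it holds for $f''$ and for $\bar f-f''$. So we have a
process, with $\bar q_T=q_T+y_T^\eps$ and cost
\begin{equation}
\label{eq:cost}
\E\Big[g_0(q_T+y^\eps_T)
+\int_0^TL(\gamma,q+y^\eps,u^\eps)\,\dot\gamma\,dt\Big].
\end{equation}
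By \eqref{eq:growth}, this expression and the constraints are locally
Lipschitz functions of $\eps$ and of $y^\eps\in\XX$. Hence $\Phi$ is
continuous.

\emph{Step 3: differentiation.}
Let $y^i\in\XX$ be the solution, again given by contraction, of
\begin{equation}
\label{eq:linear}
y^i=Kh^i+R\theta^i,
\end{equation}
where
\[
h^i=\partial_1f\,\tau^i+\partial_2f\,y^i+\partial_3f\,v^i
+\big(\varphi\theta^i,\ \tfrac12\sigma\theta^i+\sigma B^i\big).
\]
Put $\hat y=\sum_i\eps_iy^i$. Dominated convergence, with the bound
\eqref{eq:Flip}, gives
$F(\eps,\hat y)=f'+\sum_i\eps_ih^i+o(|\eps|)$ in $\LL_+$. By
Lemma~\ref{lem:clock}, $\hat y$ then satisfies \eqref{eq:fixed} up to
$o(|\eps|)$ in $\XX$. The contraction property gives
$y^\eps=\hat y+o(|\eps|)$ in $\LL_+$, and \eqref{eq:fixed} extends this
to the terminal values.

We may thus replace $y^\eps$ by $\hat y$ in \eqref{eq:cost} and in the
constraints. By dominated convergence, $\Phi$ is differentiable at $0$,
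and $\lambda\cdot\partial_{\eps_i}\Phi(0)$ equals
\[
\E\Big[G\cdot y^i_T+\lambda_0\int_0^T\big(\partial_1L\,\tau^i
+\partial_2L\cdot y^i+\partial_3L\cdot v^i+L\theta^i\big)dt\Big].
\]
Pairing \eqref{eq:linear} with $\mu$, and using \eqref{eq:adjoint} and
\eqref{eq:R}, we find
\[
\E[G\cdot y_T^i]=\E\int_0^T\big((p,Z)\cdot h^i+\theta^i\mathcal M
-\partial_2\Ham\cdot y^i\big)dt .
\]
After substitution, all terms containing $y^i$ cancel. What remains is
\[
\E\int_0^{T'}\big(\partial_1\Ham\,\tau^i+\En\theta^i
+Z\cdot\sigma B^i+\partial_3\Ham\cdot v^i\big)dt .
\]
Since $\tau^i_{T'}=0$, an integration by parts gives
\eqref{eq:variation}.

\emph{Step 4: strong processes.}
Suppose that the given process is strong and that the $\theta^i,B^i$ are
simple. Then $\dot\gamma$ and $O$ take $\F_{t_j}$-measurable values
$c_j$ and $O_j$ on the intervals $(t_j,t_{j+1}]$ of a deterministic
partition of $[0,T]$. Let $(\mathcal G_s)$ be the augmented filtration
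of $\bar W$, extended as a constant after $T$. Clearly
$\mathcal G_s\subset\bar\F_s$.

We claim that $\gamma_t$ is a $(\mathcal G_s)$-stopping time and that
$\F_t\subset\mathcal G_{\gamma_t}$. This is true for $t=0$. Suppose it
holds at $t_j$, and let $t\in(t_j,t_{j+1}]$. Then
$\gamma_t=\gamma_{t_j}+c_j(t-t_j)$ is
$\mathcal G_{\gamma_{t_j}}$-measurable and at least $\gamma_{t_j}$, so
it is a stopping time. Moreover,
\[
W_t=W_{t_j}+c_j^{-1/2}O_j^{-1}
\big(\bar W_{\gamma_t}-\bar W_{\gamma_{t_j}}\big)
\]
is $\mathcal G_{\gamma_t}$-measurable. The claim follows by induction.

Let $D\in\bar\F_s$ and $\delta>0$. Then $D$ is the union of the sets
\[
D\cap\{S_s\le t\}\cap\{\gamma_t\le s+\delta\},
\]
over rational $t\in[0,T]$ and $t=T$. By the claim, each of them lies in
$\mathcal G_{s+\delta}$. Right continuity gives $D\in\mathcal G_s$, so
the varied process is strong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
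Consider quadruples $(\theta,B,\chi,V)$ in which $\theta,B,\chi$ are
simple and vanish after some $T'<T$, $\int_0^T\theta\,dt=0$, $B$ is
skew-symmetric, $\chi\ge0$, and $V$ is inward. Lemma~\ref{lem:variation}
applies to any finite family of them, with
\[
u^\eps=e^{\eps_1\chi^1V^1}\circ\dots\circ e^{\eps_N\chi^NV^N}(u),
\qquad v^i=\chi^iV^i(u).
\]
By \eqref{eq:variation}, the vector $\partial_{\eps_i}\Phi(0)$ depends
only on the $i$th quadruple. Let $\mathcal K\subset\R^{1+\ell}$ be the
convex cone generated by all these vectors.

We follow the classical separation argument. Suppose that $(-1,0)$ is
interior to $\mathcal K$, and enclose it in the interior of a simplex
with vertices in $\mathcal K$. Barycentric coordinates provide a finite
family of quadruples and a continuous map
$z\mapsto\eps(z)\in[0,\infty)^N$, defined on a closed ball about $0$ in
$\R^\ell$, with $\Phi'(0)\eps(z)=(-1,z)$. Uniformly in $z$,
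\[
\Phi(\delta\eps(z))=\Phi(0)+\delta(-1,z)+o(\delta)
\qquad(\delta\downarrow0).
\]
For small $\delta$, the continuous map
$z\mapsto z-\delta^{-1}(\Phi_1,\dots,\Phi_\ell)(\delta\eps(z))$ sends
the ball into itself. Brouwer's theorem gives a fixed point. It yields
an admissible process of smaller cost, which is strong if the given one
is. This contradicts optimality.

Hence there is $\lambda\ne0$, with $\lambda_0\ge0$, such that
\eqref{eq:variation} is nonnegative for every quadruple. Bounded
progressive functions are a.e.\ limits of uniformly bounded simple ones.
Varying only $B$ therefore gives (ii). Varying only $\chi$ gives
\eqref{eq:stat} for each $V$. One null set serves for all $V$, since the
inward fields form a separable set for locally uniform convergence.

It remains to prove (i). Let $X_t=\En_t-\int_0^t\partial_1\Ham\,dr$ and
$T_1<T_2<T$, and let $\bar X$ be the time average of $X$ over
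$(T_1,T_2)$. For any simple $a$ we may take
\[
\theta=a\one_{[0,T_1]}
-\frac{\one_{(T_1,T_2]}}{T_2-T_1}\int_0^{T_1}a\,dt ,
\]
as well as $-\theta$. This gives $\E\int_0^{T_1}a\,(X-\bar X)\,dt=0$.
Thus $X_t=\E_t\bar X$ a.e.\ on $[0,T_1]$. The c\`adl\`ag martingales
obtained in this way agree on their common half-open intervals. Letting
$T_1\uparrow T$ proves (i).
\end{proof}

\begin{definition}[DuBois-Reymond extremal]
A Pontryagin extremal that satisfies (i) and (ii) of
Theorem~\ref{thm:energy} is called a \emph{DuBois-Reymond extremal}.
\end{definition}

We turn to symmetries. As in \cite{AKPS,CS}, the lower terminal of the
fractional operators moves with the time transformation.

\begin{definition}[Invariance of \eqref{P}]
\label{def:inv}
An \emph{infinitesimal transformation} along a Pontryagin extremal is
written, to first order in $\eps$, as
\begin{equation}
\label{eq:transf}
\begin{cases}
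\bar t=t+\eps\tau_t,\\
\bar q(\bar t)=q_t+\eps\xi_t,\\
\bar u(\bar t)=u_t+\eps\varsigma_t,\\
d\bar W(\bar t)=dW_t+\eps\big(\tfrac12\dot\tau_t+B_t\big)dW_t .
\end{cases}
\end{equation}
All generators are progressive, $\tau_t=\tau_0+\int_0^t\dot\tau\,dr$
with $\tau_0\in\R$ and $\dot\tau$ bounded, $\varsigma_t$ is tangent to
$U$ at $u_t$, $B_t$ is skew-symmetric, and
\begin{equation}
\label{eq:prolong}
\xi=\xi_0+K(\eta,\zeta)+R\dot\tau
\end{equation}
for given $\xi_0\in\R^n$ and $(\eta,\zeta)\in\LL$. Problem \eqref{P} is
\emph{invariant} under \eqref{eq:transf} if the expression
\begin{multline}
\label{eq:defect}
\Delta=\partial_1\Ham\,\tau+\partial_2\Ham\cdot\xi
+\partial_3\Ham\cdot\varsigma
+\big(\Ham-\tfrac12Z\cdot\sigma\big)\dot\tau\\
+Z\cdot\sigma B-p\cdot\eta-Z\cdot\zeta
\end{multline}
vanishes a.e.
\end{definition}

\begin{remark}
By Lemma~\ref{lem:clock}, equation \eqref{eq:prolong} says that
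$\eta\,dt$ and $\zeta\,dW$ are the first variations of the two
differentials that drive the state. For $d=0$, $\Delta\,dt$ is thus the
first variation of $(\Ham-p\cdot{}_0^CD_t^\alpha q)\,dt$. If also
$\tau=0$, then $\eta={}_0^CD_t^\alpha\xi$, and $\Delta=0$ is the
invariance condition of \cite{FT} along the extremal.
\end{remark}

For $t<T$, let $\Xi_t\in\XX$ be the displacement of the state produced
up to time $t$, and let $\mathcal P_t$ be the associated momentum:
\begin{gather*}
\Xi_t=\xi_0+K\big((\eta,\zeta)\one_{[0,t]}\big)
+R\big(\dot\tau\one_{[0,t]}\big),\\
\mathcal P_t=\E_t\int_{(t,T]}\Xi_t(s)\cdot\mu(ds).
\end{gather*}

\begin{lemma}[balance of momentum]
\label{lem:momentum}
For every transformation \eqref{eq:transf},
\[
\mathcal P_t+\int_0^t\big(\partial_2\Ham\cdot\xi-p\cdot\eta
-Z\cdot\zeta-\dot\tau\mathcal M\big)dr
\]
is a martingale on $[0,T)$.
\end{lemma}

\begin{proof}
Since $\Xi_t=\xi$ a.e.\ on $[0,t]$, we have
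\[
\mathcal P_t+\int_0^t\partial_2\Ham\cdot\xi\,dr
=\E_t\int_{(0,T]}\Xi_t(s)\cdot\mu(ds).
\]
Let $t_1<t_2<T$, $D\in\F_{t_1}$ and $\chi=\one_D\one_{(t_1,t_2]}$. Then
$\one_D(\Xi_{t_2}-\Xi_{t_1})=K(\chi\eta,\chi\zeta)+R(\chi\dot\tau)$. By
\eqref{eq:adjoint} and \eqref{eq:R},
\[
\big\langle\one_D(\Xi_{t_2}-\Xi_{t_1}),\mu\big\rangle
=\E\Big[\one_D\int_{t_1}^{t_2}
\big(p\cdot\eta+Z\cdot\zeta+\dot\tau\mathcal M\big)dr\Big].
\]
This is the martingale property.
\end{proof}

\begin{theorem}[Noether's theorem for stochastic fractional optimal control]
\label{thm:noether}
Assume \eqref{eq:growth}. Consider an optimal process with the
multiplier of Theorem~\ref{thm:energy} or, more generally, any
DuBois-Reymond extremal. Problem \eqref{P} is invariant under a
transformation \eqref{eq:transf} along it if and only if
\begin{equation}
\label{eq:charge}
\mathcal C_t=\En_t\tau_t-\mathcal P_t
\end{equation}
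is a conservation law. If $\tau=0$ and $B=0$, the same holds along every
Pontryagin extremal.
\end{theorem}

\begin{remark}
If $\alpha=\beta=1$, then $\mathcal M=0$ and $\Xi_t(s)=\xi_t$ for
$s>t$, so that
\[
\mathcal C=\big(\lambda_0L+p\cdot\varphi
+\tfrac12Z\cdot\sigma\big)\tau-p\cdot\xi .
\]
This is a Noether theorem for controlled diffusions that makes no use of
the Hamilton-Jacobi-Bellman equation. For $d=0$ it gives the classical
quantity $\Ham\tau-p\cdot\xi$ of \cite{Torres}.
\end{remark}

\begin{proof}
By (i), $\En_t=X_t+\int_0^t\partial_1\Ham\,dr$ a.e., with $X$ a
c\`adl\`ag martingale. For $t_1<t_2<T$,
\[
\E_{t_1}\big[\tau_{t_2}X_{t_2}-\tau_{t_1}X_{t_1}\big]
=\E_{t_1}\int_{t_1}^{t_2}\dot\tau_rX_{t_2}\,dr
=\E_{t_1}\int_{t_1}^{t_2}\dot\tau_rX_r\,dr .
\]
Hence $\En_t\tau_t-\int_0^t(\dot\tau\En+\tau\,\partial_1\Ham)\,dr$ is a
conservation law. We have $\partial_3\Ham\cdot\varsigma=0$ by
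\eqref{eq:stat}, and $Z\cdot\sigma B=(\sigma^\top Z)\cdot B=0$ by (ii).
Subtract the martingale of Lemma~\ref{lem:momentum}. The terms
$\dot\tau\mathcal M$ cancel, and we find that
\[
\mathcal C_t-\int_0^t\Delta\,dr
\]
is a conservation law. A continuous martingale of finite variation is
constant, so $\mathcal C$ is a conservation law exactly when $\Delta=0$
a.e. If $\tau=0$ and $B=0$, neither (i) nor (ii) is needed.
\end{proof}

For point transformations, invariance can be checked on the data alone.

\begin{corollary}[Noether's theorem for point symmetries]
\label{cor:point}
Let $A\in\R^{n\times n}$, $c\in\R^n$, and
\[
\tau(t)=\tau_0+\tau_1t+\tau_2t^2,\qquad
\xi(t,q)=Aq+c+(\alpha-1)\tau_2t\,(q-x),
\]
where $\tau_2=0$ unless $\alpha=\beta$ or $\sigma=0$. Let
$\varsigma(t,q,u)$ and $B(t,q,u)$ be Borel, with $\varsigma$ tangent to
$U$ at $u$ and $B$ skew-symmetric. Put
\[
\mathbf v=\tau\partial_1+\xi\cdot\partial_2+\varsigma\cdot\partial_3,
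\qquad A_\nu(t)=A+(1-\nu)(\tau_1+\tau_2t)\,\mathrm{Id},
\]
and suppose that
\begin{equation}
\label{eq:point}
\mathbf vL+\dot\tau L=0,\quad
\mathbf v\varphi+\dot\tau\varphi=A_\alpha\varphi,\quad
\mathbf v\sigma+\tfrac12\dot\tau\sigma+\sigma B=A_\beta\sigma .
\end{equation}
Then
\begin{multline}
\label{eq:pointcharge}
\mathcal C_t=\tau(t)\big(\Ham-\tfrac12Z\cdot\sigma\big)\\
+\E_t\int_{(t,T]}\big[\tau(s)\,\partial_s\Theta_t(s)
-\xi(s,\Theta_t(s))\big]\cdot\mu(ds)
\end{multline}
is a conservation law along every DuBois-Reymond extremal, and in
particular along every optimal process.
\end{corollary}

\begin{proof}
Define $\xi_s$ by \eqref{eq:prolong} with $\xi_0=Ax+c$,
$\eta=A_\alpha\varphi$ and $\zeta=A_\beta\sigma$. Let $Y$ run over the
primitives of $f$. For $t<s$, integration by parts gives
\[
\int_0^t\dot\tau(r)\Lambda_r(s)\,dr
=\sum\int_0^t\big(\tau(t)-\tau(r)\big)k_\nu'(s-r)\,dY_r .
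\]
We also have
\[
\big(\tau(s)-\tau(r)\big)k_\nu'(s-r)
=(\nu-1)(\tau_1+\tau_2r+\tau_2s)\,k_\nu(s-r).
\]
These two identities and the restriction on $\tau_2$ yield
\begin{equation}
\label{eq:Xi}
\Xi_t(s)=\xi(s,\Theta_t(s))-\big(\tau(s)-\tau(t)\big)\Lambda_t(s).
\end{equation}
For almost every $s$, the right side of \eqref{eq:basic} with $h=f$ is
finite at time $s$. Fix such an $s$ and let $t\uparrow s$. Then
$\Xi_t(s)\to\xi_s$ and $\Theta_t(s)\to q_s$ in $L^2$. Also
$(s-t)\Lambda_t(s)\to0$ in $L^2$ by dominated convergence, because
$(s-t)|k_\nu'(s-r)|\le k_\nu(s-r)$ for $r\le t$. So
$\xi_s=\xi(s,q_s)$ a.e., and \eqref{eq:point} gives $\Delta=0$. By
\eqref{eq:Xi}, the quantity \eqref{eq:charge} equals
\eqref{eq:pointcharge}.
\end{proof}

We finish with two situations in which every Pontryagin extremal is a
DuBois-Reymond extremal.

\begin{remark}
Take a deterministic Pontryagin extremal with $d=0$, $U$ open and
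$u\in C^1(0,T)$, and let $\tau\in C_c^\infty(0,T)$. In
Lemma~\ref{lem:variation}, the choice $\theta=\dot\tau$, $u^\eps=u$ and
the choice $\theta=0$, $u^\eps=u\circ({\rm id}+\eps\tau)^{-1}$ produce
the same process. Hence
\[
\int_0^T\Big(\En_t-\int_0^t\partial_1\Ham\,dr\Big)\dot\tau\,dt
=-\int_0^T\partial_3\Ham\cdot\dot u\,\tau\,dt=0,
\]
and (i) holds. Along the smooth extremals of \cite{FT}, invariance
therefore makes \eqref{eq:charge} a constant of motion.
\end{remark}

With nondegenerate noise, no smoothness of the extremal has to be
assumed. The first half of the next proof is the standard verification
argument based on Girsanov's theorem; see \cite{weak} for Volterra
equations. The second half is a uniqueness argument. For diffusions, it
is known that nondegenerate noise gives uniqueness for forward-backward
systems \cite{Delarue}.

\begin{proposition}
\label{prop:all}
In addition to \eqref{eq:growth}, suppose that $\alpha=\beta$, $d=n$,
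$\ell=0$, $\sigma$ is a constant invertible matrix, and $U$ is compact
and convex. Suppose also, uniformly on $[0,T]\times\R^n\times U$, that
\begin{itemize}
\item $\varphi$ is affine in $u$ and $L$ is strongly convex in $u$;
\item $\varphi$, $\partial_2L$ and $\nabla g_0$ are bounded;
\item $\partial_2L$ and $\partial_2\varphi$ are Lipschitz in $u$.
\end{itemize}
Then every Pontryagin extremal is optimal. Thus
Theorem~\ref{thm:noether} and Corollary~\ref{cor:point} hold along all
Pontryagin extremals.
\end{proposition}

\begin{proof}
Normalize $\lambda_0=1$. The minimizer $\hat u(t,q,p)$ of
$L+p\cdot\varphi$ over $U$ is unique, continuous, and uniformly
Lipschitz in $p$. By Remark~\ref{rem:U}, extremals satisfy
$u=\hat u(t,q,p)$.

Take any process, and put $b=\sigma^{-1}\varphi$ and
$X=W+\int_0^\cdot b\,dt$. By Girsanov's theorem, $X$ is a Brownian
motion under an equivalent measure $\Pp^0$, and
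$q_t=x+\int_0^tk_\alpha(t-r)\sigma\,dX_r$. The function
\[
h(t,q,z)=\min_{v\in U}
\big(L(t,q,v)+z\cdot\sigma^{-1}\varphi(t,q,v)\big)
\]
is uniformly Lipschitz in $z$. A backward equation with a Lipschitz
driver and square integrable data has a unique square integrable
solution in the Brownian filtration \cite{PP}. So there are a constant
$I_0$ and an $X$-progressive $z\in L^2(dt\otimes\Pp^0)$ with
\[
I_0=g_0(q_T)+\int_0^Th(t,q_t,z_t)\,dt-\int_0^Tz\cdot dX .
\]
By uniqueness, $I_0$ does not depend on the process. The density
$d\Pp/d\Pp^0$ is square integrable, so $\int z\cdot dW$ is a
$\Pp$-martingale. Hence
\begin{equation}
\label{eq:verify}
I-I_0=\E\int_0^T(L+z\cdot b-h)\,dt\ge0 .
\end{equation}
Put $u^*=\hat u(t,q,(\sigma^{-1})^\top z)$ and
$b^*=\sigma^{-1}\varphi(t,q,u^*)$. Let $\Pp^*$ be the Girsanov measure
under which $X-\int_0^\cdot b^*dt$ is a Brownian motion. On this basis
$(q,u^*)$ is a process of cost $I_0$, so it is optimal. By
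Theorem~\ref{thm:energy}, $u^*=\hat u(t,q,p^*)$, where $p^*$ is its
adjoint variable. If the original process is an extremal, it suffices to
prove $p=p^*$. Indeed, then $u=u^*$, and equality holds in
\eqref{eq:verify}.

Let $a(t)=k_\alpha(T-t)$, which is square integrable and bounded away
from zero. The Picard iterates of \eqref{eq:p}, started from zero, are
bounded by $\sum_{j\ge1}C^jk_{j\alpha}(T-t)\le C'a(t)$. So
$|p|+|p^*|\le Ca$. Write $w,w^*$ for the values of $\partial_2\Ham$
along the two processes. Then
\[
|w^*|\le Ca,\qquad|w-w^*|\le Ca\,|p-p^*|,\qquad|b-b^*|\le C|p-p^*|.
\]
Let $t_1\in[0,T]$ be the least time such that $p=p^*$ a.e.\ after $t_1$,
and suppose $t_1>0$. For $t_0<t_1$, let $e$ be the essential supremum of
$|p-p^*|/a$ over times in $(t_0,t_1)$, and put
$\delta=(\int_{t_0}^{t_1}a^2dt)^{1/2}$. For $t>t_0$, the density
martingale $D$ of $\Pp^*$ with respect to $\Pp$ satisfies
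\[
\E_t(D_T/D_t-1)^2
\le\exp\Big\|\int_t^T|b-b^*|^2dr\Big\|_\infty-1\le Ce^2\delta^2 .
\]
Hence $|\E_tF-\E_t^*F|\le Ce\delta\|F\|_\infty$ for bounded
$\F_T$-measurable $F$. Subtracting the two equations \eqref{eq:p}, we
get
\[
\frac{|p_t-p^*_t|}{a(t)}\le Ce\Big(\delta
+\frac1{a(t)}\int_t^{t_1}k_\alpha(s-t)\,a(s)^2ds\Big)
\quad\text{a.e.\ on }(t_0,t_1).
\]
The last term tends to zero as $t\uparrow t_1$. This is clear if
$t_1<T$, and for $t_1=T$ the term equals $C(T-t)^{2\alpha-1}$. So
$e\le e/2$ when $t_0$ is close to $t_1$. Then $e=0$, which contradicts
the choice of $t_1$.
\end{proof}


\section{Illustrative Examples}

We consider the counterparts of the classical laws of angular momentum
and of energy. The examples show that
\begin{itemize}
\item[(a)] a rotation of the state, compensated by a rotation of the
noise, can give a law that holds path by path
(Example~\ref{ex:rotation});
\item[(b)] in the energy \eqref{eq:energy}, the factor $1/2$ cannot be
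changed and the memory term cannot be dropped
(Example~\ref{ex:energy});
\item[(c)] the energy law is not a consequence of the Pontryagin
conditions (Example~\ref{ex:fail}).
\end{itemize}
In all three, $\ell=0$, $\lambda_0=1$ and $\varphi=u$.

\begin{example}
\label{ex:rotation}
Let $d=n$, $\sigma=\mathrm{Id}$, $g_0=0$, and let $U$ be a ball or a
sphere centred at the origin. Let $L=\frac12|u|^2+\Psi(q)$, where
$\Psi\in C^1$ is radial, possibly nonconvex, and has a gradient of at
most linear growth. For every skew-symmetric $A$, conditions
\eqref{eq:point} hold with $\tau=0$, $\xi=Aq$, $\varsigma=Au$ and $B=A$.
Along an optimal process,
\[
\int_t^TA\Theta_t(s)\cdot\E_t\nabla\Psi(q_s)\,ds
\]
is therefore a conservation law. Since $u$ is bounded, $\Theta_t(s)$ and
$q_s$ are bounded in $L^2$. The martingale thus tends to zero in $L^1$
as $t\uparrow T$, and so it vanishes identically. For $\alpha=\beta=1$
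this reads $p\cdot Aq=0$.
\end{example}

\begin{example}
\label{ex:energy}
If $L$, $\varphi$ and $\sigma$ do not depend on $t$, then
\eqref{eq:point} holds with $\tau=1$ and all other generators zero. So
$\En$ is a conservation law along every optimal process.

Here is a case where this can be checked directly. Let $n=d=1$,
$1/2<\alpha=\beta<1$, $U=\R$, $L=u^2/2$, $g_0=q^2/2$, and let $\sigma$
be constant. Put
\[
a(t)=k_\alpha(T-t),\qquad r(t)=\Big(1+\int_t^Ta^2ds\Big)^{-1},\qquad
N_t=r(t)\Theta_t(T).
\]
For any process, It\^o's formula for $N^2/(2r)$ gives
\[
I=\tfrac12r(0)x^2+\tfrac12\int_0^T\sigma^2a^2r\,dt
+\tfrac12\E\int_0^T(u+aN)^2dt .
\]
So $u=-aN$ is optimal. For this control $dN=\sigma ar\,dW$ and $G=N_T$,
whence $p=aN$ and $Z=\sigma a^2r$. Moreover $Q=\sigma^2r-N^2$ is a
martingale, and
\[
\En=\tfrac12a^2Q+N\Lambda_t(T),\qquad
d\Lambda_t(T)=-\dot a\,(u\,dt+\sigma\,dW).
\]
The two terms of $\En$ have drifts $a\dot aQ$ and $-a\dot aQ$, which
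cancel. If $\sigma\ne0$, neither term is a martingale by itself. In that
case $Z\sigma=\sigma^2a^2r$ is deterministic and strictly increasing, so
no other factor can replace $1/2$ in \eqref{eq:energy}.

The problem also has the scaling symmetry $\tau=t$,
$\xi=(\alpha-\frac12)q$, $\varsigma=-u/2$. Corollary~\ref{cor:point}
gives the second martingale
\[
\tfrac12\,t\,a^2Q+TN\Lambda_t(T)-\big(\alpha-\tfrac12\big)N^2/r .
\]

If $\sigma=0$ and $x\ne0$, then $N$ is a nonzero constant, and
$\En=-\frac12a(0)^2N^2$ is constant. By contrast, the expression
\eqref{eq:FT} with $\tau=1$ and $\xi=0$ equals
$(\frac12-\alpha)a(t)^2N^2$, which is unbounded.
\end{example}

\begin{example}
\label{ex:fail}
Let $n=d=1$, $\alpha=\beta$, $\sigma=0$, $x=0$, $U=[-1,1]$ and
$L=u^2/2$. Keep the notation $a(t)=k_\alpha(T-t)$ and fix $0<t_0<T$.
Choose an even $g_0\in C^1$ with bounded derivative such that
\[
g_0'\Big(\int_{t_0}^Ta\,dt\Big)=-\frac1{a(t_0)} .
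\]
Let the filtration be generated by $W$ and by an independent fair sign
$\epsilon$, revealed at time $t_0$. Take $u=\epsilon\one_{(t_0,T]}$.

Then $G=-\epsilon/a(t_0)$. Before $t_0$ we have $p=0$. After $t_0$ we
have $p=-\epsilon\,a(t)/a(t_0)$, so $|p|\ge1$. In both cases $u$
minimizes $\Ham$ over $U$, and the process is a Pontryagin extremal.
However, $\En=0$ before $t_0$, while after $t_0$
\[
\En=\frac12-\frac{a(t)}{a(t_0)}+\frac{a(t)-a(t_0)}{a(t_0)}=-\frac12 .
\]
So $\En$ is not a conservation law, although the problem is autonomous.
Optimality cannot be replaced by the Pontryagin conditions in
Theorem~\ref{thm:energy}, and the invertibility of $\sigma$ cannot be
omitted from Proposition~\ref{prop:all}.
\end{example}


\begin{thebibliography}{99}

\bibitem{AKPS} T.~M. Atanackovi\'c, S.~Konjik, S.~Pilipovi\'c and
S.~Simi\'c, Variational problems with fractional derivatives: invariance
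conditions and N\"other's theorem, \emph{Nonlinear Anal.} \textbf{71}
(2009), 1504--1517.

\bibitem{BVB} J.~Backhoff-Veraguas and M.~Beiglb\"ock, The most exciting
game, arXiv:2305.14037.

\bibitem{BB} M.~Bergounioux and L.~Bourdin, Pontryagin maximum principle
for general Caputo fractional optimal control problems with Bolza cost
and terminal constraints, \emph{ESAIM Control Optim. Calc. Var.}
\textbf{26} (2020), article 35.

\bibitem{BCG} L.~Bourdin, J.~Cresson and I.~Greff, A continuous/discrete
fractional Noether's theorem, arXiv:1203.1206.

\bibitem{CS} J.~Cresson and A.~Szafra\'nska, About the Noether's theorem
for fractional Lagrangian systems and a generalization of the classical
Jost method of proof, arXiv:1802.01735.

\bibitem{CL} A.~B. Cruzeiro and R.~Lassalle, Weak calculus of variations
for functionals of laws of semi-martingales, arXiv:1501.05134.

\bibitem{Delarue} F.~Delarue, On the existence and uniqueness of
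solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process.
Appl.} \textbf{99} (2002), 209--286.

\bibitem{DMTU} F.~C. De Vecchi, E.~Mastrogiacomo, M.~Turra and
S.~Ugolini, Noether theorem in stochastic optimal control problems via
contact symmetries, arXiv:2102.03172.

\bibitem{DMU} F.~C. De Vecchi, P.~Morando and S.~Ugolini, Symmetries of
stochastic differential equations: a geometric approach, \emph{J. Math.
Phys.} \textbf{57} (2016), 063504.

\bibitem{FM} R.~A.~C. Ferreira and A.~B. Malinowska, A counterexample to
a Frederico-Torres fractional Noether-type theorem, \emph{J. Math. Anal.
Appl.} \textbf{429} (2015), 1370--1373.

\bibitem{FT} G.~S.~F. Frederico and D.~F.~M. Torres, Fractional optimal
control in the sense of Caputo and the fractional Noether's theorem,
\emph{Int. Math. Forum} \textbf{3} (2008), 479--493.

\bibitem{Ham} Y.~Hamaguchi, Global maximum principle for optimal control
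of stochastic Volterra equations with singular kernels: an infinite
dimensional approach, arXiv:2503.07514.

\bibitem{HZ} Q.~Huang and J.-C. Zambrini, From second-order differential
geometry to stochastic geometric mechanics, arXiv:2201.03706.

\bibitem{Luk} S.~Yu. Lukashchuk, Conservation laws for time-fractional
subdiffusion and diffusion-wave equations, \emph{Nonlinear Dynam.}
\textbf{80} (2015), 791--802.

\bibitem{Noether} E.~Noether, Invariante Variationsprobleme,
\emph{Nachr. Ges. Wiss. G\"ottingen, Math.-Phys. Kl.} (1918), 235--257.

\bibitem{weak} \emph{Optimal control and mean field games in weak
formulation for stochastic Volterra equations}, preprint,
arXiv:2612.22430.

\bibitem{PP} E.~Pardoux and S.~Peng, Adapted solution of a backward
stochastic differential equation, \emph{Systems Control Lett.}
\textbf{14} (1990), 55--61.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and
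Brownian Motion}, 3rd ed., Springer, Berlin, 1999.

\bibitem{SKM} S.~G. Samko, A.~A. Kilbas and O.~I. Marichev,
\emph{Fractional Integrals and Derivatives}, Gordon and Breach, Yverdon,
1993.

\bibitem{TZ} M.~Thieullen and J.-C. Zambrini, Probability and quantum
symmetries I. The theorem of Noether in Schr\"odinger's Euclidean
quantum mechanics, \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.}
\textbf{67} (1997), 297--338.

\bibitem{Torres} D.~F.~M. Torres, On the Noether theorem for optimal
control, \emph{Eur. J. Control} \textbf{8} (2002), 56--63.

\bibitem{VZ} F.~Viens and J.~Zhang, A martingale approach for fractional
Brownian motions and related path dependent PDEs, \emph{Ann. Appl.
Probab.} \textbf{29} (2019), 3489--3540.

\bibitem{Yong} J.~Yong, Well-posedness and regularity of backward
stochastic Volterra integral equations, \emph{Probab. Theory Related
Fields} \textbf{142} (2008), 21--77.

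\end{thebibliography}

\end{document}
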